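\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\EN}{\mathcal{E}_N}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sroot}[1]{\left\lfloor #1 \right\rceil^{1/2}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Sharp Worst-Case Error Bounds for the Super-Twisting Differentiator
and Its Implicit Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The super-twisting differentiator is considered for signals with second
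derivative bounded by $L$ and measurement noise bounded by $N>0$. Its worst-case
error after the transient is shown to equal $c\sqrt{NL}$, with $c$ given in
closed form for all gains for which this error is finite. For the same gains and
every sampling time $T$, the implicit Euler discretization has worst-case error
at most $c\sqrt{NL}+LT/2$. Neither coefficient can be reduced in a bound that
holds for all $N$ and $T$. The infimum of $c$ over the gains lies between $2.93$
and $2.94$. Hence no tuning attains the limit $2\sqrt2$ for causal exact
differentiators, but suitable tunings come within four percent of it.
\end{abstract}

\section{Introduction}

Observers and output feedback controllers often need the derivative of a signal
$f$ of which only a noisy measurement $u=f+\eta$ is available. If
$|\ddot f|\le L$ and $|\eta|\le N$, the super-twisting differentiator of
\citet{levant1998} estimates $\dot f$ with an error of order $\sqrt{NL}$, and it
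does not use the value of $N$. Every causal differentiator that is exact in
finite time on noise-free signals has worst-case error at least $2\sqrt{2NL}$
\citep[Proposition~3.3]{sh2023}. Differentiators of a different structure attain
this limit \citep{sh2023,sh2026}. To decide how much accuracy is lost by using
the super-twisting differentiator instead, its error constant has to be known,
also when the measurements are sampled.

The starting point of this note is the main theorem of \citet{seeber2023}. For
gains $\lambda_1,\lambda_2$ and a number $\alpha\in(1,4]$ with
\begin{equation}\label{eq:old}
 1<\frac{\lambda_1}{\sqrt{8(\lambda_2+1)}}
 <\frac{(\alpha+1)\lambda_2+\alpha-1}{2\sqrt\alpha\,(\lambda_2+1)},
\end{equation}
it bounds the error by $2\sqrt{\alpha(\lambda_2+1)NL}$, which is $\sqrt\alpha$
times the lower bound given in the same paper. Condition \eqref{eq:old} excludes
the customary gains $\lambda_1=1.5$, $\lambda_2=1.1$, and it forces the constant
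in front of $\sqrt{NL}$ above $4\sqrt2\approx5.66$. An earlier quantitative
study is due to \citet{angulo2012}. A short communication by \citet{fv2022}
announces sharp estimates of the error of the super-twisting observer under
measurement errors. Its full text was not available for comparison. It may
contain the continuous-time constant given below, or one of its two branches,
and no priority is claimed for any such overlap.

For the implicit Euler discretization \citep{mojallizadeh2021},
\citet[Theorem~3.8 and Example~3.9]{seeber2024} proves a bound of the form
$c'\sqrt{NL}+LT/2$ with sampling time $T$. It requires $\lambda_2>1$ and
$\lambda_1^2>8\lambda_2$, and its constant satisfies $c'>8$. Without noise,
Lyapunov functions with convex sublevel sets can be used to study implicit
discretizations \citep{brogliato2020}; for the super-twisting controller they
give stability if $\lambda_2>1$ and $\lambda_1^2>\lambda_2+1$ \citep{sa2024}.

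The present note determines the worst-case error $c\sqrt{NL}$ of the
continuous-time differentiator for all gains, together with the largest error
during the transient and a convergence time bound that is independent of the
noise. It then shows that the same constant $c$ is valid for the implicit
discretization, for every sampling time and all gains with $c<\infty$. Finally,
$c$ is minimized over the gains.

Section~\ref{sec:prelim} defines the two differentiators and their worst-case
errors. Section~\ref{sec:main} states the lower bound, the upper bounds in
Theorems~\ref{thm:main} and~\ref{thm:sampled}, and the result on tuning.
Section~\ref{sec:lyap} derives the upper bounds from three lemmata. Numerical
values are listed in Section~\ref{sec:num}, and Section~\ref{sec:concl}
concludes. The propositions and lemmata are proven in the appendix.

\textbf{Notation:} Boldface letters denote vectors. The signed square root is
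$\sroot{e}=|e|^{1/2}\sign(e)$. The set-valued sign function is
$\Sign(e)=\{\sign(e)\}$ for $e\ne0$ and $\Sign(0)=[-1,1]$.

\section{Super-twisting differentiator}\label{sec:prelim}

Let $L>0$ and $N\ge0$. Write $\FL$ for the set of differentiable functions
$f:\RR_{\ge0}\to\RR$ whose derivative has Lipschitz constant at most $L$, and
$\EN$ for the set of measurable functions $\eta:\RR_{\ge0}\to[-N,N]$. An input
$u=f+\eta$ with $f\in\FL$ and $\eta\in\EN$ is called admissible. The
differentiator with gains $\lambda_1,\lambda_2>0$ is
\begin{equation}\label{eq:diff}
\begin{aligned}
 \dot y_1&=\lambda_1\sqrt L\sroot{u-y_1}+y_2, &\qquad y_1(0)&=u(0),\\
 \dot y_2&\in\lambda_2L\Sign(u-y_1), & y_2(0)&=0,
\end{aligned}
\end{equation}
with output $y_2$. Its solutions are the locally absolutely continuous functions
that satisfy \eqref{eq:diff} almost everywhere \citep{filippov1988}. Its
implicit Euler discretization with sampling time $T>0$ is
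\begin{equation}\label{eq:idiff}
\begin{aligned}
 y_{1,j}&=y_{1,j-1}+T\lambda_1\sqrt L\sroot{u(jT)-y_{1,j}}+Ty_{2,j},
   &\qquad y_{1,0}&=u(0),\\
 y_{2,j}&\in y_{2,j-1}+T\lambda_2L\Sign(u(jT)-y_{1,j}), & y_{2,0}&=0.
\end{aligned}
\end{equation}
These relations determine $y_{1,j},y_{2,j}$ uniquely at each step, see
\citet[Section~3.2]{seeber2024}.

The worst-case error of \eqref{eq:diff} after the transient is
\begin{equation}\label{eq:M}
 M=\sup_{R\ge0}\ \lim_{\tau\to\infty}\ \sup\,|y_2(t)-\dot f(t)|,
\end{equation}
where the inner supremum extends over all $t\ge\tau$, all admissible inputs with
$|\dot f(0)|\le R$, and all solutions. The worst-case error $M_T$ of
\eqref{eq:idiff} is defined in the same way from $|y_{2,j}-\dot f(jT)|$ with
$jT\ge\tau$.

\section{Main Results}\label{sec:main}

The results are expressed in terms of
\[
 \zeta=\frac{\lambda_1}{\sqrt{8(\lambda_2+1)}},\qquad
 \beta=\frac{\lambda_2-1}{\lambda_2+1},
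\]
and the function
\begin{equation}\label{eq:h}
 h(s)=\int_0^\infty\frac{s\,dq}{q^2+2sq+1}=
 \begin{cases}
  s\arccos(s)/\sqrt{1-s^2} & \text{if } |s|<1,\\
  1 & \text{if } s=1,\\
  s\arcosh(s)/\sqrt{s^2-1} & \text{if } s>1.
 \end{cases}
\end{equation}
For $\lambda_2>1$, define
\begin{equation}\label{eq:rho}
 \rho=\rho(\zeta,\beta)=
 \begin{cases}
  \beta^{-1/2}\exp\bigl(h(-\zeta)-h(\zeta/\sqrt\beta)\bigr) & \text{if } \zeta<1,\\
  0 & \text{if } \zeta\ge1.
 \end{cases}
\end{equation}
This is the factor by which the noise-free error changes during half a turn
along the majorant curve, see Lemma~\ref{lem:maj}. Since $h$ is strictly
increasing and $h(s)\to-\infty$ as $s\to-1$, it is continuous in $\zeta$ and
decreases strictly from $\beta^{-1/2}>1$ to $0$ on $0<\zeta<1$. The gain
condition used throughout is
\begin{equation}\label{eq:cond}
 \lambda_2>1,\qquad\rho<1.
\end{equation}
It is a form of the known criterion for convergence without noise
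\citep{levant1998,sh2018}. The error constant is
\begin{equation}\label{eq:c}
 c=\max\{c_1,c_2\},\qquad
 c_1=2\sqrt{\frac{\lambda_2+1}{1-\rho^2}},\qquad
 c_2=\frac{\lambda_1(\lambda_2+1)}{\sqrt2\,\lambda_2}
\end{equation}
if \eqref{eq:cond} holds, and $c=\infty$ otherwise.

\subsection{Lower bound}

The two terms in \eqref{eq:c} come from two kinds of inputs. An input that
sustains an oscillation of the error produces $c_1$, while rapidly switching
noise produces $c_2$. Both are constructed in Appendix~\ref{app:lower}, where
the following statement is proven.

\begin{prop}\label{prop:lower}
For all $L,N,\lambda_1,\lambda_2>0$,
\[
 M\ge c\sqrt{NL}\qquad\text{and}\qquad\liminf_{T\to0}M_T\ge c\sqrt{NL}.
\]
If $\lambda_2>1$, signals with $f(0)=\dot f(0)=0$ suffice for this. In that case
there also exists, for each $R\ge0$, an admissible input with $|\dot f(0)|=R$
for which the error of \eqref{eq:diff} reaches $\sqrt{R^2+4(\lambda_2+1)NL}$.
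\end{prop}

\subsection{Upper bounds}

The first theorem shows that no input does worse. Its proof is in
Section~\ref{sec:proofmain}.

\begin{thm}\label{thm:main}
Let $L>0$, $N\ge0$, and suppose that \eqref{eq:cond} holds. For every
$\varepsilon>0$ there is a $\kappa>0$, depending only on
$\lambda_1,\lambda_2,\varepsilon$, such that every solution of \eqref{eq:diff}
with an admissible input satisfies
\begin{equation}\label{eq:ult}
 |y_2(t)-\dot f(t)|\le(c+\varepsilon)\sqrt{NL}
 \qquad\text{for all } t\ge\kappa|\dot f(0)|/L.
\end{equation}
Moreover, for all $t\ge0$,
\begin{equation}\label{eq:peak}
 |y_2(t)-\dot f(t)|\le
 \max\Bigl\{c\sqrt{NL},\ \sqrt{\dot f(0)^2+4(\lambda_2+1)NL}\Bigr\}.
\end{equation}
\end{thm}

The second theorem, proven in Section~\ref{sec:proofsampled}, gives the same
constant for sampled measurements. It restricts neither the gains beyond
\eqref{eq:cond} nor the sampling time.

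\begin{thm}\label{thm:sampled}
Let $L,T>0$, $N\ge0$, and suppose that \eqref{eq:cond} holds. For all
$\varepsilon>0$ and $R\ge0$ there is an index $j_0$ such that, for every
admissible input with $|\dot f(0)|\le R$, the solution of \eqref{eq:idiff}
satisfies
\begin{equation}\label{eq:iult}
 |y_{2,j}-\dot f(jT)|\le(c+\varepsilon)\sqrt{NL}+\frac{LT}2
 \qquad\text{for all } j\ge j_0.
\end{equation}
Moreover, for all $j\ge0$, the error exceeds the right-hand side of
\eqref{eq:peak} by at most $LT/2$.
\end{thm}

\begin{rem}[Sharpness]
For $N>0$ and all positive gains, the three statements together give
\[
 M=c\sqrt{NL},\qquad M_T\le c\sqrt{NL}+\frac{LT}2,\qquad\lim_{T\to0}M_T=M.
\]
Under \eqref{eq:cond}, the right-hand side of \eqref{eq:peak} with $R$ in place
of $\dot f(0)$ is the exact supremum of the error over all times and all inputs
with $|\dot f(0)|\le R$. The term $LT/2$ cannot be reduced either. Indeed, the
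proof of Theorem~\ref{thm:sampled} shows that without noise $y_{2,j}$ eventually
equals the backward difference quotient, whose error for $f(t)=Lt^2/2$ is
$LT/2$. Equality in the bound on $M_T$ is not asserted for fixed $N,T>0$.
\end{rem}

\begin{rem}[Relation to the earlier bound]
Gains that satisfy \eqref{eq:old} have $\lambda_2>1$ and
$1<\zeta<(\alpha+\beta)/(2\sqrt\alpha)$. Hence $\rho=0$ and
\[
 c=c_2=\frac{4\zeta\sqrt{\lambda_2+1}}{1+\beta}
 <\frac{\alpha+\beta}{\alpha(1+\beta)}\,2\sqrt{\alpha(\lambda_2+1)}
 <2\sqrt{\alpha(\lambda_2+1)}.
\]
Theorem~\ref{thm:main} thus contains the theorem of \citet{seeber2023} with a
strictly smaller constant. The lower bound $2\sqrt{(\lambda_2+1)NL}$ of that
paper is never the true value, because $c_1>2\sqrt{\lambda_2+1}$ if $\zeta<1$
and $c_2>2\sqrt{\lambda_2+1}$ if $\zeta\ge1$.
\end{rem}

\subsection{Optimal tuning}

The next result is proven in Appendix~\ref{app:tuning}.

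\begin{prop}\label{prop:tuning}
For each $\lambda_2>1$, the constant $c$ has a unique minimizer $\lambda_1$,
which is characterized by $c_1=c_2$. Furthermore,
\[
 2.93\le\inf_{\lambda_1,\lambda_2>0}c<2.94.
\]
\end{prop}

\begin{rem}[Choice of gains]
For every tuning, $M$ exceeds $2\sqrt{2NL}$ by more than $3.5$ percent, and an
excess below $4$ percent is possible. A convenient choice is $\lambda_1=2.2$,
$\lambda_2=1.1$. It gives $c=c_2=2.1\sqrt2$, an excess of exactly $5$ percent.
\end{rem}

\section{Lyapunov Function and Proof of the Bounds}\label{sec:lyap}

Let $\lambda_2>1$ and introduce the scaled quantities
\[
 x_1=\frac{y_1-f}{(\lambda_2+1)L},\quad
 x_2=\frac{y_2-\dot f}{(\lambda_2+1)L},\quad
 \nu=\frac{\eta}{(\lambda_2+1)L},\quad
 n=\frac{N}{(\lambda_2+1)L},\quad k=\sqrt8\,\zeta.
\]
Put $S(e)=[\beta,1]$ for $e>0$, $S(0)=[-1,1]$, and $S(e)=[-1,-\beta]$ for $e<0$.
Then $\x=(x_1,x_2)$ satisfies
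\begin{equation}\label{eq:err}
 \dot x_1=x_2-k\sroot{x_1-\nu},\qquad\dot x_2\in-S(x_1-\nu),\qquad|\nu|\le n,
\end{equation}
with $|x_1(0)|\le n$. This system is invariant under $(\x,\nu)\mapsto(-\x,-\nu)$.
An error of $c\sqrt{NL}$ corresponds to $|x_2|=c_0\sqrt n$, where
\begin{equation}\label{eq:c0}
 c_0=\frac c{\sqrt{\lambda_2+1}}
 =\max\Bigl\{\frac2{\sqrt{1-\rho^2}},\ \frac{\sqrt2\,k}{1+\beta}\Bigr\}.
\end{equation}

For \eqref{eq:idiff}, extend $f$ to $t<0$ by $f(t)=f(0)+\dot f(0)t$. Define
$x_{1,j},x_{2,j},\nu_j$ as above at time $jT$, but with $\dot f(jT)$ replaced by
the quotient $(f(jT)-f(jT-T))/T$. This quotient differs from $\dot f(jT)$ by at
most $LT/2$, equals $\dot f(0)$ for $j=0$, and changes by at most $LT$ per step.
Hence
\begin{equation}\label{eq:ierr}
 x_{1,j}=x_{1,j-1}+T\bigl(x_{2,j}-k\sroot{x_{1,j}-\nu_j}\bigr),\quad
 x_{2,j}\in x_{2,j-1}-TS(x_{1,j}-\nu_j),\quad|\nu_j|\le n.
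\end{equation}

\subsection{Majorant curve}

Both proofs use the majorant curve of the noise-free system, an idea that goes
back to \citet{levant1998}. The properties needed here are collected in the
following lemma and proven in Appendix~\ref{app:maj}.

\begin{lem}\label{lem:maj}
Let $k,v>0$, $\beta\in(0,1)$, and $\rho=\rho(k/\sqrt8,\beta)$. There is a $C^1$
function $\varphi:[-\rho v,v]\to\RR_{\ge0}$, which vanishes exactly at the end
points, such that
\begin{equation}\label{eq:phi}
 \varphi'(s)=-\max\{w(s),w(s)/\beta\},\qquad w(s)=s-k\sqrt{\varphi(s)}.
\end{equation}
With $\hat z=\max\sqrt\varphi$, one has $k\hat z<v$ and
$\varphi(k\hat z)=\hat z^2$. On $[k\hat z,v]$, $w$ is nonnegative and $\varphi$
is concave. On $[-\rho v,k\hat z]$, one has $w=-Q(\sqrt\varphi)$ with a
continuous function $Q:[0,\hat z]\to\RR_{\ge0}$ that satisfies
\begin{equation}\label{eq:Q}
 Q(z)^2+2z^2=\rho^2v^2+2k\int_0^zQ(\sigma)\,d\sigma.
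\end{equation}
\end{lem}

\subsection{Lyapunov function}

Suppose that \eqref{eq:cond} holds and let $C>c_0$. By \eqref{eq:c0}, every
$\alpha>1$ sufficiently close to one satisfies
\begin{equation}\label{eq:alpha}
 C^2(1-\rho^2)>4\alpha,\qquad C(\alpha+\beta)>\sqrt2\,k\alpha.
\end{equation}
Fix such an $\alpha$ and put $r=\sqrt{1-4\alpha/C^2}\in(\rho,1)$. There is a
$K\in(0,k)$ with $\rho(K/\sqrt8,\beta)=r$, and $K^2<8$ because $r>0$. Let
$\varphi:[-rC,C]\to\RR_{\ge0}$ be the function of Lemma~\ref{lem:maj} with $K,C$
in place of $k,v$. The sectors
\[
 \Sigma_1=\Bigl\{x_2>0,\ -\frac{x_2^2}{r^2C^2}\le x_1\le\frac{x_2^2}{C^2}\Bigr\},
 \qquad
 \Sigma_2=\bigl\{x_1>0,\ -rC\sqrt{x_1}\le x_2\le C\sqrt{x_1}\bigr\}
\]
and their negatives cover $\RR^2\setminus\{\mathbf0\}$. Define $V(\mathbf0)=0$
and $V(\x)=V(-\x)=W_i(\x)$ for $\x\in\Sigma_i$, where
\begin{equation}\label{eq:W1}
 W_1(\x)=\frac{x_2^2-2\alpha x_1}{C^2-2\alpha}
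\end{equation}
and $W_2(\x)>0$ is determined, together with $s\in[-rC,C]$, by
\begin{equation}\label{eq:W2}
 x_1=\bigl(1+\varphi(s)\bigr)W_2,\qquad x_2=s\sqrt{W_2}.
\end{equation}
The level curve $V=n$ consists of two parabolic arcs that cross the strip
$|x_1|\le n$ and two shifted majorant curves outside of it. The parabolic piece
$W_1$ and the form of inequality \eqref{eq:Vdot} below are adapted from
\citet{seeber2023}.

\subsection{Auxiliary lemmata}

The properties of $V$ are as follows; see Appendix~\ref{app:lyap} for the proof.

\begin{lem}\label{lem:lyap}
The function $V$ is well defined, continuous, positive definite, and locally
Lipschitz outside the origin, and
\begin{equation}\label{eq:Vbounds}
 \frac{x_2^2}{C^2}\le V(\x)\le\max\Bigl\{|x_1|,\frac{x_2^2}{r^2C^2}\Bigr\}.
\end{equation}
There is a $\gamma>0$, independent of $n\ge0$, such that along every solution of
\eqref{eq:err}
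\begin{equation}\label{eq:Vdot}
 \dot V\le-\gamma\sqrt{V-n}
\end{equation}
holds at almost all times at which $V>n$.
\end{lem}

The sublevel sets of $V$ are not convex, so the argument of
\citet{brogliato2020} and \citet{sa2024} does not transfer \eqref{eq:Vdot} to the
implicit discretization. Instead, solutions of \eqref{eq:ierr} are followed
backward from a step at which $|x_2|$ is largest. This yields the next lemma,
which is proven in Appendix~\ref{app:back}.

\begin{lem}\label{lem:back}
Suppose that \eqref{eq:cond} holds, and let $T>0$, $n\ge0$, $v>c_0\sqrt n$. Let
$\x_0,\x_{-1},\x_{-2},\dots$ be a finite or infinite sequence whose consecutive
terms satisfy \eqref{eq:ierr}, with $|x_{2,0}|=v$ and $|x_{2,j}|\le v$ for all
$j$. Then the sequence is finite, and each of its terms with $|x_{1,j}|\le n$
satisfies $x_{2,j}^2\ge v^2-4n$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

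Take $C=(c+\varepsilon)/\sqrt{\lambda_2+1}$. From $|x_1(0)|\le n$ and
\eqref{eq:Vbounds}, one has $V(\x(0))-n\le x_2(0)^2/(rC)^2$. By \eqref{eq:Vdot},
the set $\{V\le n\}$ is forward invariant and is reached no later than at time
$2|x_2(0)|/(\gamma rC)$. In this set, $|x_2|\le C\sqrt n$. This proves
\eqref{eq:ult} with $\kappa=2/(\gamma rC(\lambda_2+1))$.

For \eqref{eq:peak}, let first $n>0$ and take any $C>c_0$ with
$C^2n>x_2(0)^2+4n$. Choose $\alpha$ so close to one that also
$r^2C^2n=(C^2-4\alpha)n\ge x_2(0)^2$. Then $V(\x(0))\le n$, and thus
$|x_2(t)|\le C\sqrt n$ for all $t\ge0$. The infimum over $C$ gives
\eqref{eq:peak}. The case $n=0$ follows by letting $n\to0$, because zero noise is
admissible for every $n$.\qed

\subsection{Proof of Theorem~\ref{thm:sampled}}\label{sec:proofsampled}

Fix $m\ge0$ and let $v=\max_{0\le j\le m}|x_{2,j}|$ be attained at the index $i$.
If $v>c_0\sqrt n$, then Lemma~\ref{lem:back} applies to $\x_i,\dots,\x_0$. Since
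$|x_{1,0}|\le n$, it gives $v^2\le x_{2,0}^2+4n$. Therefore
\[
 |x_{2,j}|\le\bar v:=\max\Bigl\{c_0\sqrt n,\sqrt{x_{2,0}^2+4n}\Bigr\}
 \qquad\text{for all } j\ge0,
\]
which is the second claim. Also $|x_{1,j}|\le n+\bar v^2/k^2$ for all $j$,
because a larger value of $|x_{1,j}|$ implies $|x_{1,j-1}|>|x_{1,j}|$ by
\eqref{eq:ierr}. The solutions with $|\dot f(0)|\le R$ are thus uniformly
bounded.

Let $v_m$ be the supremum of $|x_{2,j}|$ over these solutions and all $j\ge m$,
and let $v_\infty=\lim_{m\to\infty}v_m$. Choose a sequence of such solutions and
of indices tending to infinity at which $|x_2|$ tends to $v_\infty$. Shift each
solution so that the chosen index becomes zero. A diagonal subsequence of the
states and noise values then converges at every nonpositive index. As $S$ has a
closed graph, the limit is an infinite sequence $\x_0,\x_{-1},\dots$ that
satisfies \eqref{eq:ierr}, with $|x_{2,j}|\le|x_{2,0}|=v_\infty$.
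Lemma~\ref{lem:back} forces $v_\infty\le c_0\sqrt n$. For $n>0$, this proves
\eqref{eq:iult}.

For $n=0$, choose $m$ with $v_m<\beta T/2$. For $j>m$, one has
$|x_{2,j}-x_{2,j-1}|<\beta T$, which requires $x_{1,j}=0$. The first relation in
\eqref{eq:ierr} then gives $x_{2,j}=0$ for $j>m+1$, and \eqref{eq:iult} follows
again.\qed

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab:values} evaluates \eqref{eq:rho} and \eqref{eq:c} for four pairs
of gains. The first is the customary tuning. Raising its gain $\lambda_1$ to
$2.2$ lowers the worst-case error by about $14$ percent. The third pair is close
to the best possible one. The fourth is used in the simulation of
\citet{seeber2023} and is the only one that satisfies \eqref{eq:old}.

\begin{table}[ht]
\centering
\begin{tabular}{ll|cccc|c}
$\lambda_1$&$\lambda_2$&$\rho$&$c_1$&$c_2$&$c$&
 $2\sqrt{\alpha(\lambda_2+1)}$, $\alpha=4$\\\hline
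1.5  &1.1 &0.537&3.437&2.025&3.437&not applicable\\
2.2  &1.1 &0.216&2.968&2.970&2.970&not applicable\\
2.087&1.01&0.259&2.936&2.937&2.937&not applicable\\
4.1  &1.1 &0    &2.898&5.535&5.535&5.797
\end{tabular}
\caption{Error constants, rounded to three decimals. For comparison,
$2\sqrt2\approx2.828$.}
\label{tab:values}
\end{table}

\section{Conclusion and Outlook}\label{sec:concl}

The worst-case error of the super-twisting differentiator is the larger of two
explicit terms, and the best value of $\lambda_1$ makes them equal. Under the
gain condition \eqref{eq:cond}, implicit discretization adds at most $LT/2$ to
this error for any sampling time. A well tuned continuous-time differentiator
misses the accuracy limit for causal exact differentiators by less than four
percent, and no tuning closes the gap. The exact value of $M_T$ for fixed
positive $N$ and $T$, and the corresponding constants for differentiators of
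higher order, are not determined here.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

If $\lambda_2\le1$, the output of either differentiator at time $t$ is at most
$Lt$. For $f(t)=Rt+Lt^2/2$, the error is then always at least $R$, and so
$M=M_T=\infty$. Let $\lambda_2>1$ from now on.

\emph{Three motions.} The following solutions of \eqref{eq:err}, and their mirror
images, are generated by admissible inputs. The first is the one used by
\citet{seeber2023}; the third is suggested by the switching noise in the
simulation of that paper.
\begin{itemize}
\item[(a)] Let $|x_1|\le n$ and $x_2\ge0$ initially. With $\nu=x_1$ and
$\ddot f=-L$, there is a sliding motion $\dot x_1=x_2$, $\dot x_2=1$. It
conserves $H=x_2^2+2(n-x_1)$ and arrives at $(n,\sqrt H)$.
\item[(b)] Start at $(n,v)$ with $v>0$, and take $\varphi,w$ from
Lemma~\ref{lem:maj}. Let $\nu=n$. Choose $\ddot f=-L$, hence $\dot x_2=-\beta$,
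until $x_2=k\hat z$, and afterwards $\ddot f=L$, hence $\dot x_2=-1$. By
\eqref{eq:phi}, $x_1=n+\varphi(x_2)$ satisfies $\dot x_1=w(x_2)$, as
\eqref{eq:err} requires. The motion arrives at $(n,-\rho v)$ in finite time.
\item[(c)] For $x_1>-n$, the choice $\nu=-n$, $\ddot f=-L$ gives
$\dot x_1=x_2-k\sqrt{x_1+n}$ and $\dot x_2=-\beta$.
\end{itemize}
Motion (a) with $x_1(0)=\nu(0)=-n$ and $\dot f(0)=-R$ proves the last claim of
the proposition.

\emph{Reachable errors.} Start at $(-n,0)$ with $f(0)=\dot f(0)=0$. Motion (a)
leads to $(n,v_0)$ with $v_0=2\sqrt n$. From $(n,v_i)$, motion (b) and the mirror
image of (a) lead to $-(n,v_{i+1})$, where
\[
 v_{i+1}^2=\rho^2v_i^2+4n.
\]
Repeat this with alternating signs. If $\rho<1$, then
$v_i\to2\sqrt{n/(1-\rho^2)}$; otherwise $v_i\to\infty$.

Next, let $v^*=k\sqrt{2n}/(1+\beta)$ and suppose that $v_0<v'<v^*$. At a point
$(n,v)$ with $v\in[v_0,v']$, motion (c) has
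\[
 \dot x_1=v-(1+\beta)v^*<0,\qquad\dot H=2(1+\beta)(v^*-v)>0.
\]
By compactness there are $t_*,\delta>0$ such that, for all these $v$, motion (c)
of duration $t_*$ ends at a point with $|x_1|<n$, $x_2>0$, and $H\ge v^2+\delta$.
Motion (a) then returns to $x_1=n$ with $x_2^2\ge v^2+\delta$. After finitely
many such cycles, $x_2>v'$.

Consequently, for every $c'<c$, a finite concatenation of the three motions
produces an error greater than $c'\sqrt{NL}$ at some time $t_1$. Its start can be
delayed arbitrarily, because $f=0$, $\eta=-N$ keeps the state at $(-n,0)$. Hence
$M\ge c\sqrt{NL}$.

\emph{Uniqueness.} On $[0,t_1]$, the constructed input $u$ consists of finitely
many quadratic pieces with $|\ddot u|\le\lambda_2L$. On each piece, $e_1=y_1-u$
and $e_2=y_2-\dot u$ satisfy
\[
 \dot e_1=e_2-\lambda_1\sqrt L\sroot{e_1},\qquad
 \dot e_2\in-\lambda_2L\Sign(e_1)-\ddot u.
\]
Solutions of this system are unique in forward time. This is clear where
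$e_1\ne0$. From a point with $e_1=0\ne e_2$, the variable $e_1$ immediately takes
the sign of $e_2$. Thus $e_2$ is determined for a short time, and $e_1$ solves a
scalar equation whose right-hand side is decreasing in $e_1$. Finally, the
nonnegative function $\lambda_2L|e_1|+\ddot ue_1+e_2^2/2$ does not increase along
solutions. A solution from the origin therefore has $e_2\equiv0$, and then
$e_1\equiv0$.

\emph{Sampling.} Apply the same input to \eqref{eq:idiff}. On $[0,t_1]$, one has
$|y_{2,j}|\le\lambda_2Lt_1$, and $|y_{1,j}|\le|y_{1,j-1}|+T|y_{2,j}|$ whenever
$|y_{1,j}|>\sup|u|$. The piecewise linear interpolants of the solutions are
therefore bounded and Lipschitz, uniformly in $T$. The right-hand side of
\eqref{eq:diff} is convex valued and, except at the finitely many jumps of $u$,
upper semicontinuous. So every uniform limit of interpolants as $T\to0$ solves
\eqref{eq:diff} \citep[\S7]{filippov1988}. By the Arzel\`a--Ascoli theorem and
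uniqueness, the interpolants converge uniformly to the solution constructed
above. For all small $T$, the error of \eqref{eq:idiff} thus exceeds
$c'\sqrt{NL}$ at some step. Delaying the input by multiples of $T$ shows that
$M_T\ge c'\sqrt{NL}$ for these $T$.\qed

\subsection{Proof of Proposition~\ref{prop:tuning}}\label{app:tuning}

Since $\lambda_2+1=2/(1-\beta)$,
\begin{equation}\label{eq:czb}
 c_1^2=\frac8{(1-\beta)(1-\rho^2)},\qquad
 c_2^2=\frac{32\zeta^2}{(1-\beta)(1+\beta)^2}.
\end{equation}
Fix $\beta$. On the interval of $\zeta$ where $0<\rho<1$, $c_1$ decreases
continuously and strictly from infinity. The term $c_2$ increases strictly, and
$c_2>c_1$ for $\zeta\ge1$. This proves the first claim. The upper bound on the
infimum follows from the third row of Table~\ref{tab:values}.

For the lower bound, note that $\rho$ is also nonincreasing in $\beta$. Indeed,
for $s>0$, differentiating \eqref{eq:h} and substituting $1/q$ for $q$ in the
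term with numerator $q^2$ gives
\[
 sh'(s)=\int_0^\infty\frac{s(q^2+1)\,dq}{(q^2+2sq+1)^2}
 =\int_0^\infty\frac{2s\,dq}{(q^2+2sq+1)^2}
 <\int_0^\infty\frac{(2q+2s)\,dq}{(q^2+2sq+1)^2}=1.
\]
So $se^{-h(s)}$ is increasing, and for $\zeta<1$ one has
$\rho=\zeta^{-1}e^{h(-\zeta)}se^{-h(s)}$ with $s=\zeta/\sqrt\beta$.

Suppose that $c\le2.93$. Then \eqref{eq:czb} yields
\begin{equation}\label{eq:boot}
 \zeta\le0.518\sqrt{1+\beta},\qquad\beta\le1-\frac{0.9318}{1-\rho^2},
\end{equation}
and in particular $\beta\le0.07$. An upper bound on $\beta$ gives an upper bound
on $\zeta$. Evaluating \eqref{eq:rho} at these two bounds gives a lower bound on
$\rho$, and then \eqref{eq:boot} gives a new upper bound on $\beta$. Five rounds,
with all numbers rounded in the safe direction, result in
\[
\begin{array}{c|ccccc}
 \beta\le&0.07&0.026&0.012&0.0051&0.001\\
 \zeta\le&0.536&0.525&0.5212&0.5194&0.5183\\
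 \rho\ge&0.210&0.239&0.252&0.260&0.266
\end{array}
\]
With $\rho\ge0.266$, \eqref{eq:boot} gives $\beta<0$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:maj}}\label{app:maj}

The super-twisting dynamics become linear in the square root of the first state
after a change of time, cf.\ \citet{moreno2012}. Accordingly, consider
\[
 \dot z=w,\qquad\dot w=-kw-2dz,\qquad z(0)=0,\quad w(0)=v,
\]
with $d=\beta$ up to the first zero of $w$, and $d=1$ from then on as long as
$z>0$. Put $E=w^2+kzw+2dz^2$, $q=w/(\sqrt{2d}\,z)$, and $\zeta=k/\sqrt8$. In each
of the two phases,
\[
 \dot E=-kE,\qquad\dot q=-\sqrt{2d}\,\bigl(q^2+2\zeta q/\sqrt d+1\bigr).
\]
In the first phase, $q$ falls from $+\infty$ to $0$, which takes the time
$2h(\zeta/\sqrt\beta)/k$. The final value $\hat z$ of $z$ thus satisfies
$2\beta\hat z^2=v^2e^{-2h(\zeta/\sqrt\beta)}$.

In the second phase, $w<0$. If $\zeta<1$, then $q$ falls from $0$ to $-\infty$ in
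the time $-2h(-\zeta)/k$. At its end, $z=0$ and
$w^2=2\hat z^2e^{2h(-\zeta)}=\rho^2v^2$. If $\zeta\ge1$, then $q$ stays above the
larger root of $q^2+2\zeta q+1$. So $z$ remains positive, and $(z,w)\to(0,0)$
because the linear system is asymptotically stable. In both cases, $(z,w)$ tends
to $(0,-\rho v)$.

The variable $s=w+kz$ satisfies $\dot s=-2dz$. It decreases strictly from $v$ to
$k\hat z$ in the first phase and on to $-\rho v$ in the second. Define
$\varphi(s)=z^2$. Then $\varphi'=-w/d$, which is \eqref{eq:phi} and extends
continuously to the end points. In the first phase, $w$ and $s$ both decrease, so
$\varphi'=-w/\beta$ is a decreasing function of $s$. In the second phase, $z$
decreases strictly, so $-w$ is a continuous function $Q$ of $z$. Finally,
$\frac d{dt}(w^2+2z^2)=-2kw^2=2kQ\dot z$ gives \eqref{eq:Q}.\qed

\subsection{Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}

Let $w=s-K\sqrt\varphi$ and $B(s)=1+\varphi(s)-s\varphi'(s)/2$. If $w\ge0$, then
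$s\ge0$ and $s\varphi'\le0$. If $w<0$, then
$s\varphi'=s(K\sqrt\varphi-s)\le K^2\varphi/4\le2\varphi$. Thus $B\ge1$. The map
$s\mapsto s/\sqrt{1+\varphi(s)}$ has the positive derivative
$B/(1+\varphi)^{3/2}$ and fixes the end points of $[-rC,C]$. Hence \eqref{eq:W2}
determines $s$ as a $C^1$ function of $x_2/\sqrt{x_1}$, and $W_2$ extends to a
$C^1$ function near $\Sigma_2$. On the boundaries between the sectors, both
adjacent pieces equal $|x_1|$. So $V$ is well defined and locally Lipschitz
outside the origin.

On $\Sigma_2$, \eqref{eq:Vbounds} follows directly from \eqref{eq:W2}. On
$\Sigma_1$, the inequalities defining the sector give $|x_1|\le V$. Together with
$x_2^2=(C^2-2\alpha)V+2\alpha x_1$, this yields
\begin{equation}\label{eq:S1}
 r^2C^2V\le x_2^2\le C^2V,\qquad
 x_2^2-\frac{C^2}2(V+x_1)=\frac{r^2C^2}2(V-x_1)\ge0.
\end{equation}
This proves \eqref{eq:Vbounds}, positive definiteness, and continuity at the
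origin.

Two absolutely continuous functions have the same derivative almost everywhere on
the set where they agree. In view of the symmetry, it therefore suffices to
estimate $\dot W_i$ on $\Sigma_i$, boundaries included, under the assumption
$V>n$.

On $\Sigma_1$, one has $(C^2-2\alpha)\dot W_1/2=x_2\dot x_2-\alpha\dot x_1$. If
$x_1\le\nu$, then $\dot x_2\le1$ and $\dot x_1\ge x_2$, so this expression is at
most $-(\alpha-1)x_2$. If $x_1>\nu$, then $\dot x_2\le-\beta$, and
$x_1-\nu\le x_1+V\le2x_2^2/C^2$ by \eqref{eq:S1}. The expression is then at most
$-(\alpha+\beta-\sqrt2k\alpha/C)x_2$. Since $x_2\ge rC\sqrt V$, inequality
\eqref{eq:Vdot} holds with
\[
 \gamma_1=\frac{2rC}{C^2-2\alpha}
 \min\Bigl\{\alpha-1,\ \alpha+\beta-\frac{\sqrt2\,k\alpha}C\Bigr\},
\]
which is positive by \eqref{eq:alpha}.

On $\Sigma_2$, differentiating \eqref{eq:W2} and eliminating $\dot s$ gives
$B\dot W_2=\dot x_1-\sqrt V\varphi'\dot x_2$. Here
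$x_1-\nu\ge V\varphi+(V-n)>0$. Hence $\dot x_2=-d$ with $d\in[\beta,1]$, and
\[
 k\sqrt{x_1-\nu}\ge K\sqrt{V\varphi}+(k-K)\sqrt{V-n}.
\]
Relation \eqref{eq:phi} implies $w+d\varphi'\le0$, and so
\[
 B\dot W_2\le\sqrt V\,(w+d\varphi')-(k-K)\sqrt{V-n}\le-(k-K)\sqrt{V-n}.
\]
The lemma follows with $\gamma=\min\{\gamma_1,(k-K)/\max B\}$.\qed

\subsection{Proof of Lemma~\ref{lem:back}}\label{app:back}

The claim is trivial for a sequence with one term. Otherwise, assume by symmetry
that $x_{2,0}=-v$. Take $\varphi,\hat z,Q$ from Lemma~\ref{lem:maj} for the given
$k$ and $v$. Use the coordinates $\xi=x_1-n$, $p=-x_2$ and the abbreviations
\[
 z=\sqrt{\max\{\xi,0\}},\qquad P=p+kz,\qquad U=v+kz.
\]
By \eqref{eq:ierr}, a term $(\xi,p)$ of the sequence and its predecessor in time
$(\xi^-,p^-)$ satisfy
\begin{align}
 \xi^-&\ge\xi+TP,&p^-&\ge p-T&&\text{if } x_1\ge\nu,\label{eq:stepI}\\
 \xi^-&\ge\xi+T\bigl(p-k\sqrt{-\xi}\bigr),&p^-&\ge p+\beta T
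   &&\text{if } x_1<\nu.\label{eq:stepII}
\end{align}
The second case occurs only for $\xi<0$. For $\xi\le\hat z^2$, define
\[
 \Phi=P^2+TP+2\xi-2z^2-Q(z)^2,\qquad
 \Psi=\frac\Phi U+\frac{4T}3\ln\frac Uv.
\]
At $(\xi,p)=(-2n,v)$, the function $\Psi$ has the value
$\Psi_0=T+(v^2-4n-\rho^2v^2)/v$, and $\Psi_0>T$ by \eqref{eq:c0}. Let
$g(s)=\hat z^2$ for $s\le k\hat z$ and $g(s)=\varphi(s)$ for $k\hat z\le s\le v$,
and put
\[
 \cA=\{\xi\le\hat z^2,\ p\le v,\ P\ge0,\ \Psi\ge\Psi_0\},\qquad
 \cB=\{x_2\le v,\ \xi>g(x_2)\}.
\]
Every term of the sequence with $\xi>\hat z^2$ lies in $\cB$. It will be shown
that the sequence remains in $\cA\cup\cB$ and can spend only finitely many steps
in either set.

\emph{Step 1: basic estimates.} For $\xi\le\hat z^2$, one has $v\le U\le2v$,
because $k\hat z<v$. Since $\frac43\ln2<1$, every real number $F$ satisfies the
implication
\begin{equation}\label{eq:pos}
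 \frac FU+\frac{4T}3\ln\frac Uv\ge T\quad\Longrightarrow\quad
 F\ge\Bigl(1-\frac43\ln2\Bigr)Tv>0.
\end{equation}
Moreover, $\Phi\le P(P+T)$. Hence there is a constant $P_*>0$ with $P\ge P_*$ on
$\cA$. For $\xi\le0$, the condition $\Psi\ge\Psi_0$ reads
$p^2+Tp+2\xi\ge v^2+Tv-4n$. As $0\le p\le v$, it follows that
\begin{equation}\label{eq:strip}
 p^2+2\xi\ge v^2-4n\quad\text{and}\quad\xi\ge-2n
 \qquad\text{on }\cA\cap\{\xi\le0\}.
\end{equation}
In particular, $\cA$ is compact.

Put $D=P+T/2-Q(z)$. Suppose that $0\le\xi\le\hat z^2$, $P+T/2>0$, and
$p\le v-\theta$ for some $\theta\in[0,T]$. Then
\begin{equation}\label{eq:key}
 0<F\le\Phi+\theta(T-\theta)\quad\Longrightarrow\quad2D\ge F/U.
\end{equation}
To see this, let $e=T/2-\theta$. Then
\[
 0<F+e^2\le\Phi+T^2/4=(P+T/2)^2-Q^2=D\,(2P+T-D).
\]
The last factor equals $P+T/2+Q>0$, so $D>0$. Because $2P+T\le2U+2e$, the
right-hand side is at most $2DU+2De-D^2\le2DU+e^2$. This proves \eqref{eq:key}.

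\emph{Step 2: monotonicity.} If, starting from a point of $\cA$, one increases
$p$ up to at most $v$ or $\xi$ up to at most $\hat z^2$, then $\Psi$ does not
decrease and the point stays in $\cA$. This is evident for $p$, and for $\xi$ in
the range $\xi\le0$. For $\xi>0$, \eqref{eq:Q} and \eqref{eq:key} with $\theta=0$
give
\[
 \frac{\partial\Phi}{\partial z}=2kD+4z\ge\frac{k\Phi}U
\]
as long as $\Phi>0$. So $\Phi/U$ is nondecreasing in $z$, $\Phi$ stays positive,
and the assertion follows.

For the term $\x_0$, case \eqref{eq:stepII} would give $p^->v$. Thus
$x_{1,0}\ge\nu_0\ge-n$, that is, $\xi\ge-2n$. Since $(-2n,v)\in\cA$, monotonicity
shows that $\x_0\in\cA\cup\cB$.

\emph{Step 3: steps of type \eqref{eq:stepI} from $\cA$.} Mark the values at the
starting point by a bar. If $\bar\xi+T\bar P>\hat z^2$, the predecessor lies in
$\cB$. Otherwise, consider the segment
\[
 \xi=\bar\xi+\theta\bar P,\qquad p=\bar p-\theta,\qquad0\le\theta\le T.
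\]
Along it, put $\Delta=z-\bar z\ge0$, so that $P=\bar P+k\Delta-\theta$, and
define
\[
 F(\theta)=\Phi+(T-\theta)\Bigl(\theta-\frac43k\Delta\Bigr).
\]
This function is absolutely continuous, agrees with $\Phi$ at both end points,
and satisfies $F\le\Phi+\theta(T-\theta)$. With primes denoting derivatives with
respect to $\theta$, \eqref{eq:Q} gives $\Phi'=2kDz'-2k\Delta+2\theta-T$, and
hence
\[
 F'=kz'\Bigl(2D-\frac{4T}3\Bigr)+\frac{2k}3\,(2\theta z'-\Delta).
\]
Where $\xi<0$, one has $z'=\Delta=0$. Where $\xi>0$, one has $z'>0$ and
\[
 2\theta z'=\frac{\xi-\bar\xi}z\ge\frac{z^2-\bar z^2}z\ge\Delta.
\]
Therefore, almost everywhere,
\begin{equation}\label{eq:mono}
 \Bigl(\frac FU+\frac{4T}3\ln\frac Uv\Bigr)'\ge
 \frac{kz'}U\Bigl(2D-\frac FU\Bigr).
\end{equation}
Initially, $F>0$ and $P+T/2>0$. As long as $F>0$, the inequalities
$(P+T/2)^2\ge\Phi+T^2/4\ge F$ keep $P+T/2$ positive, and \eqref{eq:key} shows
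that the right-hand side of \eqref{eq:mono} is nonnegative. By \eqref{eq:pos},
$F$ is then bounded away from zero, so these properties persist up to $\theta=T$.

It follows that $\Psi$ at the end of the segment is at least as large as at its
start. There, $P(P+T)\ge\Phi>0$ and $P>-T/2$, so $P>0$, and the end point belongs
to $\cA$. By \eqref{eq:stepI} and Step~2, the predecessor lies in $\cB$, or it
lies in $\cA$ and $\Psi$ has not decreased. In addition, $\xi^-\ge\xi+TP_*$.

\emph{Step 4: steps of type \eqref{eq:stepII} from $\cA$.} Here $-2n\le\xi<0$, so
$n>0$. Since $v^2\ge4n$, \eqref{eq:strip} gives
$p^2\ge v^2-4n-2\xi\ge-\xi v^2/(2n)$. By \eqref{eq:c0}, there is a
$\delta\in(0,\beta)$ with $k\sqrt{2n}\le(1+\beta-\delta)v$. Thus
$k\sqrt{-\xi}\le(1+\beta-\delta)p$, and the predecessor is componentwise at least
as large as the point
\[
 \bigl(\xi-(\beta-\delta)Tp,\ p+\beta T\bigr).
\]
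The first coordinate of this point is negative, and the second is at most
$p^-\le v$. Its value of $\Phi$ exceeds that of $(\xi,p)$ by at least
$2\delta Tp$, so it belongs to $\cA$. By Step~2, the predecessor lies in $\cB$,
or it lies in $\cA$ and $\Psi$ has increased by at least $2\delta TP_*/v$.

\emph{Step 5: steps from $\cB$.} By Lemma~\ref{lem:maj}, $g$ is nonnegative,
nonincreasing, concave, and $C^1$, and $k\sqrt{g(s)}-s\ge\beta g'(s)$. In $\cB$,
one has $\xi>0$, and so the predecessor has $x_2^-=x_2+dT$ with $d\ge\beta$. From
\eqref{eq:stepI},
\[
 \xi^->g(x_2)+T\bigl(k\sqrt{g(x_2)}-x_2\bigr)
 \ge g(x_2)+dTg'(x_2)\ge g(x_2^-).
\]
The predecessor therefore lies in $\cB$ as well.

\emph{Conclusion.} All terms lie in $\cA\cup\cB$. While the sequence is in $\cA$,
$\Psi$ is nondecreasing and bounded, so only finitely many steps of type
\eqref{eq:stepII} occur. Each of the other steps increases $\xi$ by at least
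$TP_*$. Hence only finitely many terms precede the first one in $\cB$. From there
on, each step increases $x_2$ by at least $\beta T$, while $x_2\le v$. So the
sequence is finite. A term with $|x_1|\le n$ has $\xi\le0$ and thus lies in
$\cA$, where \eqref{eq:strip} gives $x_2^2\ge v^2-4n$.\qed

\end{document}
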